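\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,bm,amsthm}

\newcommand{\ones}{\bm 1}
\newcommand{\En}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The most central cut-edge and the spectral gap\\ of an undirected graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bini, Kirkland, Latouche and Meini proved that the Kemeny-based centrality
$c(e)$ of a cut-edge of a connected undirected graph is at most the inverse
spectral gap $\tau$ of the random walk. A sharp converse is proved for the most
central cut-edge: every connected weighted graph with a cut-edge satisfies
$\max_e c(e)\ge(\tau-\theta)^2/(4\tau)$, where $\theta$ is the largest inverse
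spectral gap obtained by collapsing the graph onto one of its bridgeless
components. For weighted trees this gives $\tau/4\le\max_e c(e)\le\tau$. The
lower bound is best possible over the whole range $0\le\theta/\tau<1$, even for
simple unweighted graphs, and the constant $1/4$ is best possible for unweighted
trees. For simple unweighted graphs, the extreme values of $c(e)$ are also
determined in terms of the numbers of edges on the two sides of $e$.
\end{abstract}

\section{Introduction}
Consider a connected undirected graph $G=(V,E)$ on $n\ge2$ vertices, possibly
with weights and loops, and let $\kappa(G)$ be Kemeny's constant of its random
walk. Altafini et al.~\cite{abcmp} ranked the edges of $G$ by the effect of
their removal on $\kappa(G)$. For a cut-edge $e$, Bini, Kirkland, Latouche and
Meini \cite{bklm} reduced this score to
\begin{equation}\label{eq:def}
c(e)=\kappa(G)-\kappa(\widehat G_1)-\kappa(\widehat G_2).
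\end{equation}
Here $\widehat G_1$ and $\widehat G_2$ are the connected graphs left when $e$ is
replaced by two loops of the same weight, one at each endpoint. Their general
estimate \cite[Theorem 4]{bklm} is
\begin{equation}\label{eq:old}
\frac1{1-\lambda_1}\le c(e)\le\frac1{1-\lambda_{n-1}}=:\tau,
\end{equation}
where $\lambda_1\le\dots\le\lambda_{n-1}<\lambda_n=1$ are the eigenvalues of the
transition matrix. We call $\tau$ the \emph{relaxation time} of $G$.

The two ends of \eqref{eq:old} can be far apart. Without loops the left end is
less than $1$, while $\tau$ is of order $n^2$ already for a path. Thus
\eqref{eq:old} says that a highly central cut-edge makes the walk slow, but it
does not say whether the centrality detects a slow walk. Two restrictions are
unavoidable in such a converse. First, it can only concern
\[
c_*=\max\{c(e): e\text{ is a cut-edge of }G\},
\]
since the terminal edges of a path have centrality of order $n$. Second, the
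bottleneck may lie in a part of the graph that has no cut-edges. To account for
this, we collapse $G$ onto each of its bridgeless components in turn and let
$\theta$ be the largest of the resulting relaxation times (see
Section~\ref{sec:comp}). For a tree, $\theta=0$.

Our main result, Theorem~\ref{th:main}, is that every connected weighted graph
with a cut-edge satisfies
\begin{equation}\label{eq:intro}
\max\{c_*,\theta\}\le\tau\le\bigl(\sqrt{c_*}+\sqrt{c_*+\theta}\,\bigr)^2 .
\end{equation}
The first inequality is immediate from \eqref{eq:old} and the definition of
$\theta$. The second one replaces the left end of \eqref{eq:old}, for the most
central cut-edge, by $(\tau-\theta)^2/(4\tau)$. In particular, for every
weighted tree,
\begin{equation}\label{eq:introtree}
\frac1{4(1-\lambda_{n-1})}\le\max_e c(e)\le\frac1{1-\lambda_{n-1}}.
\end{equation}
There is no loss depending on the size, the degrees, the weights or the number
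of components. Theorem~\ref{th:sharp} shows that both inequalities in
\eqref{eq:intro} are asymptotically attained by simple unweighted graphs, for
every limiting value of $\theta/c_*$, and that the constant $4$ in
\eqref{eq:introtree} cannot be lowered for unweighted trees.

We also obtain results on individual edges. Both ends of \eqref{eq:old} are
refined for every cut-edge. The formulas given in \cite{bklm} for unweighted
paths and three-branch trees are extended to all unweighted trees. Moreover,
the value for the path turns out to be the maximum over all simple unweighted
graphs with given numbers of edges on the two sides of $e$.

Several earlier works are close to ours. The expression of $c(e)$ as a Rayleigh
quotient, from which we start, is a case of a theorem of Bini, Durastante, Kim
and Meini \cite[Theorem 3.3]{bdkm}. Bini, Meini and Poloni
\cite[Theorem 3 and Corollary 3]{bmp} use a quotient of this kind for a filtered
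version of the measure, and deduce bounds that involve the same two eigenvalues
as \eqref{eq:old}. Formulas for $\kappa(G)$ in the presence of cut-edges or
cut-vertices are in \cite{bck,fkk}, and recent interlacing bounds on $\kappa(G)$
are in \cite{abiad}. General decomposition theorems, such as that of
\cite{jstv}, bound $\tau$ through a product of the relaxation times of the parts
and of a quotient chain, whereas \eqref{eq:intro} is of the order of the maximum
of $c_*$ and $\theta$.

Spectral gaps of paths and trees are classically estimated by rooting the graph
at a centre of mass and applying a Hardy inequality \cite{miclo,gns}. The result
nearest to \eqref{eq:introtree} is the two-weight Hardy inequality, or Carleson
embedding theorem, on a rooted tree; see the survey \cite{aclm}. It can be used
to obtain \eqref{eq:introtree} with $8$ in place of $4$
(Remark~\ref{rem:carleson}). Our induction follows the Bellman function method
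used to prove that theorem \cite{ntv,ahmv}. What we add is a Bellman function
that loses nothing when the boundary condition at the root is replaced by
centring, together with a sharp way to carry it through components that contain
cycles.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:one} deals with
a single cut-edge. The bounds \eqref{eq:intro} are proved in
Section~\ref{sec:main} and their optimality in Section~\ref{sec:sharp}.
Section~\ref{sec:unw} is devoted to unweighted graphs, and
Section~\ref{sec:conc} contains concluding remarks.

\section{Preliminaries}\label{sec:prel}
Let $A=(a_{ij})$ be the symmetric nonnegative adjacency matrix of $G$. Put
$d_i=\sum_j a_{ij}$, $\nu=\sum_i d_i$ and
$P=\operatorname{diag}(d_1,\dots,d_n)^{-1}A$. The stationary distribution of $P$
is $\pi_i=d_i/\nu$, and $\pi(S)=\sum_{i\in S}\pi_i$ is the \emph{mass} of
$S\subseteq V$. An edge $e=\{i,j\}$ with $i\ne j$ has \emph{resistance}
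$r_e=\nu/a_{ij}$. The \emph{energy} of a function $g$ on $S$ is
\[
\En_S(g)=\sum_{e=\{i,j\}\subseteq S,\ i\neq j}\frac{(g_i-g_j)^2}{r_e},
\qquad \En=\En_V .
\]
We write $\langle g,h\rangle=\sum_i\pi_ig_ih_i$ and
$\Var_\pi(g)=\langle g,g\rangle-\langle g,\ones\rangle^2$. A weighted tree is
allowed to carry loops.

\subsection{Kemeny's constant and the relaxation time}
The matrix $I-P$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and
$\En(g)=\langle g,(I-P)g\rangle$. Let $Z$ be the inverse of its restriction to
$U=\{h:\langle h,\ones\rangle=0\}$. The eigenvalues of $Z$ are
$1/(1-\lambda_i)$, $i<n$, and $\kappa(G)$ is their sum. We use the standard
variational formulas
\begin{equation}\label{eq:var}
\tau=\max_{g\text{ nonconstant}}\frac{\Var_\pi(g)}{\En(g)},\qquad
\langle h,Zh\rangle=\max_g\{2\langle h,g\rangle-\En(g)\}\quad(h\in U).
\end{equation}

\subsection{Sides and bridgeless components}\label{sec:comp}
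Removing a cut-edge $e$ splits $V$ into two \emph{sides}. The \emph{root} of a
side is the endpoint of $e$ that it contains. Removing all the cut-edges splits
$V$ into the \emph{bridgeless components} of $G$, which we simply call
components. They may be single vertices, and the cut-edges join them in a tree.

Let $B$ be a component. If the edges inside $B$ are deleted, the graph falls
into connected sets $V_v$, $v\in B$, with $V_v\cap B=\{v\}$. Put
$\mu_v=\pi(V_v)$. Let $G_B$ be the graph obtained by collapsing each $V_v$ to
the vertex $v$, with a loop that makes the degree of $v$ equal to $\nu\mu_v$.
Its relaxation time is
\begin{equation}\label{eq:theta}
\tau(G_B)=\max_{y\text{ nonconstant}}\frac{\Var_\mu(y)}{\En_B(y)},
\end{equation}
and we set $\tau(G_B)=0$ if $|B|=1$. Define $\theta=\max_B\tau(G_B)$. Thus, for
every component $B$ and every function $y$ on $B$,
\begin{equation}\label{eq:poinc}
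\sum_{v\in B}\mu_vy_v^2\le\theta\,\En_B(y)+\Bigl(\sum_{v\in B}\mu_vy_v\Bigr)^2 .
\end{equation}
Restricting \eqref{eq:var} to functions that are constant on each $V_v$ shows
that $\theta\le\tau$.

\section{Centrality of a single cut-edge}\label{sec:one}
For a side $S$ with root $o$, and for a component $B$ with a vertex $o$, define
\begin{align*}
W(S)&=\max\Bigl\{2\sum_{i\in S}\pi_iy_i-\En_S(y):y_o=0\Bigr\},\\
\alpha(B,o)&=\max\Bigl\{2\sum_{v\in B}\mu_vy_v-\En_B(y):y_o=0\Bigr\}.
\end{align*}
These numbers are finite and nonnegative, and $\alpha(B,o)>0$ if $|B|>1$.
Optimizing over the multiples of a function $y$ with $y_o=0$ gives
\begin{equation}\label{eq:cs}
\Bigl(\sum_{i\in S}\pi_iy_i\Bigr)^2\le W(S)\,\En_S(y),\qquad
\Bigl(\sum_{v\in B}\mu_vy_v\Bigr)^2\le\alpha(B,o)\,\En_B(y).
\end{equation}

\begin{lemma}\label{lem:add}
Let $S$ be a side of the cut-edge $e$, with root $o$, and let $B$ be the
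component containing $o$. Let $f$ range over the cut-edges other than $e$ that
meet $B$, and let $S_f$ be the side of $f$ disjoint from $B$. Then
\begin{equation}\label{eq:add}
W(S)=\alpha(B,o)+\sum_f\bigl(W(S_f)+r_f\,\pi(S_f)^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $u_f$ be the endpoint of $f$ in $B$. On $S_f$ write
$y_i=y_{u_f}+\xi_f+z_i$, where $z$ vanishes at the root of $S_f$. The function
maximized in $W(S)$ becomes
\begin{multline*}
\Bigl[2\sum_{v\in B}\mu_vy_v-\En_B(y)\Bigr]
+\sum_f\Bigl[2\pi(S_f)\xi_f-\frac{\xi_f^2}{r_f}\Bigr]\\
+\sum_f\Bigl[2\sum_{i\in S_f}\pi_iz_i-\En_{S_f}(z)\Bigr].
\end{multline*}
The brackets involve disjoint sets of variables and are maximized separately.
\end{proof}

The first equality in the next statement follows from \cite[Theorem 3.3]{bdkm}
and \cite[Theorem 3]{bklm}, and the second is akin to the formulas of
\cite{bck,fkk}. We include a short proof of both.

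\begin{proposition}\label{prop:formula}
Let $e$ be a cut-edge with sides $S_1,S_2$ of masses $s_1,s_2$. Let $\chi$ be
equal to $s_2$ on $S_1$ and to $-s_1$ on $S_2$. Then
\begin{equation}\label{eq:formula}
c(e)=\frac{\langle\chi,Z\chi\rangle}{\langle\chi,\chi\rangle}
=r_es_1s_2+\frac{s_2}{s_1}W(S_1)+\frac{s_1}{s_2}W(S_2).
\end{equation}
\end{proposition}
\begin{proof}
Let $U_k$ consist of the functions in $U$ that vanish outside $S_k$. Then $U$ is
the orthogonal sum of $U_1$, $U_2$ and the line spanned by $\chi$. Any function
on $S_k$ extends to $V$ with no additional energy, by giving the other side the
value at the root. Hence, for $h\in U_k$,
\[
\langle h,Zh\rangle=\max_g\{2\langle h,g\rangle-\En_{S_k}(g)\}.
\]
The vertices have the same degrees in $\widehat G_k$ as in $G$. So the inner
product and the energy of $\widehat G_k$ are those of $G$, restricted to $S_k$
and divided by $s_k$. It follows that $\langle h,Zh\rangle/\langle h,h\rangle$
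has the same value in $G$ and in $\widehat G_k$. The sum of these quotients over
an orthogonal basis of $U_k$ is therefore $\kappa(\widehat G_k)$. As $\kappa(G)$
is the trace of $Z$, the first equality follows from \eqref{eq:def}.

Let $o_k$ be the root of $S_k$. Write $g=g_{o_k}+y$ on $S_k$ and
$\xi=g_{o_1}-g_{o_2}$. Then $\En(g)=\xi^2/r_e+\En_{S_1}(y)+\En_{S_2}(y)$ and
\[
\langle\chi,g\rangle=s_1s_2\xi+s_2\sum_{i\in S_1}\pi_iy_i-s_1\sum_{i\in S_2}\pi_iy_i .
\]
By \eqref{eq:var},
$\langle\chi,Z\chi\rangle=r_es_1^2s_2^2+s_2^2W(S_1)+s_1^2W(S_2)$. It remains to
divide by $\langle\chi,\chi\rangle=s_1s_2$.
\end{proof}

A first consequence is a refinement of both ends of \eqref{eq:old}.

\begin{corollary}\label{cor:edge}
Let $\ell=1/(1-\lambda_1)$ and, for a cut-edge $e$, let $\rho=r_es_1s_2$. Then
\[
\ell\le\rho\le c(e)\le\tau-\ell\Bigl(\frac\tau\rho-1\Bigr)\le\tau .
\]
\end{corollary}
\begin{proof}
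We have $\En(\chi)/\langle\chi,\chi\rangle=1/\rho$. Expanding $\chi$ in
eigenvectors, we see that $c(e)$ and $\rho$ are the arithmetic and the harmonic
mean, with the same weights, of the eigenvalues $x\in[\ell,\tau]$ of $Z$. Hence
$\ell\le\rho\le c(e)\le\tau$. As in the usual proof of Kantorovich's inequality,
the remaining bound is obtained by averaging $x\le\ell+\tau-\ell\tau/x$.
\end{proof}

\begin{remark}\label{rem:net}
Equations \eqref{eq:var}, \eqref{eq:theta} and \eqref{eq:formula} express
$\tau$, $\theta$ and $c(e)$ through masses and resistances only. They define
these quantities for any \emph{network}, that is, any connected simple graph
with a positive probability vector $\pi$ and positive resistances. Multiplying
all resistances by $\gamma>0$ multiplies $\tau$, $\theta$ and every $c(e)$ by
$\gamma$. For large $\gamma$ the rescaled network comes from a weighted graph:
give $e$ the weight $1/(\gamma r_e)$ and add loops so that $d_i=\pi_i$.
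\end{remark}

\section{The most central cut-edge}\label{sec:main}
We now state the main result.

\begin{theorem}\label{th:main}
Let $G$ be a connected weighted undirected graph with at least one cut-edge, and
let $\tau=1/(1-\lambda_{n-1})$. Then
\begin{equation}\label{eq:main}
\max\{c_*,\theta\}\le\tau\le\bigl(\sqrt{c_*}+\sqrt{c_*+\theta}\,\bigr)^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:main2}
\frac{(\tau-\theta)^2}{4\tau}\le c_*\le\tau,
\end{equation}
and $\tau/4\le c_*\le\tau$ if $G$ is a weighted tree.
\end{theorem}

The proof eliminates the components one at a time, from the periphery to the
centre. Each eliminated side is replaced by an effective mass at its point of
attachment, and this mass is bounded by an explicit function of two parameters.

For the next two lemmas, consider a network in which $c(e)<1$ for every
cut-edge; the general case will follow by scaling. Put
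\[
\eta=\frac1{\sqrt{1+\theta}},\qquad\phi=1+\eta,\qquad
T=\frac{\phi^2}{\eta^2}=\bigl(1+\sqrt{1+\theta}\,\bigr)^2 .
\]
Since $0<\eta\le1$ and $\theta=(1-\eta^2)/\eta^2$, we have
\begin{equation}\label{eq:const}
2\eta\le\phi,\qquad T-\phi\theta=\eta T=\frac{\phi^2}\eta\ge2\phi .
\end{equation}

Orient each cut-edge towards a side of mass at least $\frac12$, and let $B_0$ be
a sink of the resulting directed tree of components. For each cut-edge $e$, let
$S_e$ be the side disjoint from $B_0$, and let $u_e$ be the endpoint of $e$
outside $S_e$. Set
\[
s_e=\pi(S_e),\qquad X_e=W(S_e)+r_es_e^2 .
\]
The choice of $B_0$ gives $s_e\le\frac12$ for all $e$. Equation
\eqref{eq:formula} reads
\begin{equation}\label{eq:constraint}
c(e)=\frac{1-s_e}{s_e}X_e+\frac{s_e}{1-s_e}W(V\setminus S_e)<1,
\end{equation}
so that
\begin{equation}\label{eq:X}
X_e<\frac{s_e}{1-s_e}\le1 .
\end{equation}
The function that bounds the effective masses is
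\[
\Phi(s,x)=s+\frac{\eta x}{1-x},\qquad 0\le x<1 .
\]

\begin{lemma}\label{lem:phi}
If $0<s\le\frac12$ and $0\le x<s/(1-s)$, then
\begin{align}
\Phi(s,x)&\le\phi s+2\eta s\,\frac x{1-x},\label{eq:p1}\\
\Phi(s,x)&\le\frac{\phi s}{1-x},\label{eq:p2}\\
\Phi(s,x)&\le\phi s+\phi s^2\,\frac{1+x}{1-x}.\label{eq:p3}
\end{align}
\end{lemma}
\begin{proof}
The hypothesis gives $x<1$ and $x-s\le sx$. Since
$\Phi(s,x)-\phi s=\eta(x-s+sx)/(1-x)$, we get \eqref{eq:p1}. Replacing $2\eta$
by $\phi$ in \eqref{eq:p1} gives \eqref{eq:p2}. Using in addition $x\le s(1+x)$
in the numerator gives \eqref{eq:p3}.
\end{proof}

\begin{lemma}\label{lem:key}
For every cut-edge $e$ and every function $g$ on $V$,
\begin{equation}\label{eq:key}
\sum_{i\in S_e}\pi_ig_i^2-T\,\En_{S_e\cup\{u_e\}}(g)\le\Phi(s_e,X_e)\,g_{u_e}^2 .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $|S_e|$. Write $S=S_e$ and $s=s_e$. Let $o$ be the root of
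$S$ and $B$ its component. Let $f$ range over the cut-edges other than $e$ that
meet $B$; this set may be empty, which covers the start of the induction. Put
$x=\sum_fX_f$ and $\alpha=\alpha(B,o)$. By Lemma~\ref{lem:add} and \eqref{eq:X},
\[
x+\alpha=W(S)\le X_e<1 .
\]

\emph{Step 1: eliminating the component.} We prove that
\begin{equation}\label{eq:step1}
\sum_{i\in S}\pi_ig_i^2-T\,\En_S(g)\le\Phi(s,x+\alpha)\,g_o^2 .
\end{equation}
Put $\Phi_f=\Phi(s_f,X_f)$. By the induction hypothesis, the left-hand side is
at most
\[
Q=\sum_{v\in B}\pi_vg_v^2+\sum_f\Phi_f\,g_{u_f}^2-T\,\En_B(g).
\]
For $v\in B$ let $y_v=|g_v-g_o|$. Then $\En_B(y)\le\En_B(g)$ and
\begin{equation}\label{eq:expand}
g_v^2\le g_o^2+2|g_o|y_v+y_v^2 .
\end{equation}
Since $y_o=0$ and $\mu_v=\pi_v+\sum_{f:u_f=v}s_f$ for $v\ne o$, we have
\[
Y:=\sum_{v\in B}\mu_vy_v=\sum_{v\in B}\pi_vy_v+\sum_fs_fy_{u_f}.
\]
We insert \eqref{eq:expand} in $Q$ and bound the three resulting sums, using
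$X_f\le x$ each time. The coefficient of $g_o^2$ is
\[
\pi(B)+\sum_f\Phi_f=s+\eta\sum_f\frac{X_f}{1-X_f}\le\Phi(s,x).
\]
If $B=\{o\}$, then $y=0$ and $\alpha=0$, and \eqref{eq:step1} follows. Assume
that $|B|>1$. By \eqref{eq:p2}, the coefficient of $2|g_o|$ is
\[
\sum_{v\in B}\pi_vy_v+\sum_f\Phi_fy_{u_f}\le\frac{\phi Y}{1-x}.
\]
For the last sum we use \eqref{eq:p3}, then \eqref{eq:poinc} and
$\sum_f(s_fy_{u_f})^2\le Y^2$:
\begin{align*}
\sum_{v\in B}\pi_vy_v^2+\sum_f\Phi_fy_{u_f}^2
&\le\phi\sum_{v\in B}\mu_vy_v^2+\phi\,\frac{1+x}{1-x}\sum_f(s_fy_{u_f})^2\\
&\le\phi\theta\,\En_B(y)+\frac{2\phi}{1-x}\,Y^2 .
\end{align*}
By \eqref{eq:cs} we have $\En_B(y)\ge Y^2/\alpha$. In view of \eqref{eq:const},
these estimates give
\[
Q\le\Phi(s,x)g_o^2+\frac{2\phi|g_o|}{1-x}\,Y
-\frac{\phi^2}\eta\Bigl(\frac1\alpha-\frac1{1-x}\Bigr)Y^2 .
\]
The last parenthesis is positive because $x+\alpha<1$. Maximizing over $Y$
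yields
\[
Q\le\Bigl(\Phi(s,x)+\frac{\eta\alpha}{(1-x)(1-x-\alpha)}\Bigr)g_o^2
=\Phi(s,x+\alpha)\,g_o^2,
\]
which proves \eqref{eq:step1}.

\emph{Step 2: eliminating the cut-edge.} For $W(S)\le z\le X_e$, inequality
\eqref{eq:p2} applies by \eqref{eq:X}, and it gives
\[
-\frac{\partial}{\partial z}\,\frac1{\Phi(s,z)}
=\frac\eta{(1-z)^2\Phi(s,z)^2}\ge\frac\eta{\phi^2s^2}\ge\frac1{Ts^2}.
\]
This interval has length $r_es^2$, so
\[
\frac1{\Phi(s,W(S))}\ge\frac1{\Phi(s,X_e)}+\frac{r_e}T .
\]
The Cauchy--Schwarz inequality, applied to $g_o=g_{u_e}+(g_o-g_{u_e})$, now
gives
\[
\Phi(s,W(S))\,g_o^2\le\Phi(s,X_e)\,g_{u_e}^2+\frac T{r_e}(g_o-g_{u_e})^2 .
\]
Together with \eqref{eq:step1}, this is \eqref{eq:key}.
\end{proof}

So far only the first term of \eqref{eq:constraint} has been used. The second
term is needed at the central component, because $\Phi(s_e,X_e)$ can be
arbitrarily large when $s_e$ is close to $\frac12$.

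\begin{proof}[Proof of Theorem~\ref{th:main}]
The first inequality in \eqref{eq:main} follows from Corollary~\ref{cor:edge}
and Section~\ref{sec:comp}. For the second, assume first that $c_*<1$ and keep
the notation above. We claim that $\Var_\pi(g)\le T\En(g)$ for every $g$.

After adding a constant to $g$, we may assume that $\sum_{v\in B_0}\mu_vg_v=0$.
Let $f$ range over the cut-edges that meet $B_0$. Lemma~\ref{lem:key}, followed
by \eqref{eq:p1}, \eqref{eq:poinc} and \eqref{eq:const}, gives
\begin{align}
\langle g,g\rangle-T\En(g)
&\le\sum_{v\in B_0}\pi_vg_v^2+\sum_f\Phi(s_f,X_f)\,g_{u_f}^2-T\En_{B_0}(g)\notag\\
&\le2\eta\sum_fs_f\,\frac{X_f}{1-X_f}\,g_{u_f}^2-\eta T\,\En_{B_0}(g).\label{eq:centre}
\end{align}
Fix $f$, and define $y$ on the side $V\setminus S_f$ by $y_i=g_v-g_{u_f}$ for
$i\in V_v\setminus S_f$, $v\in B_0$. This function vanishes at the root $u_f$,
its energy is $\En_{B_0}(g)$, and
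\[
\sum_{i\notin S_f}\pi_iy_i=\sum_{v\in B_0}\mu_v(g_v-g_{u_f})=-g_{u_f}.
\]
Hence $g_{u_f}^2\le W(V\setminus S_f)\,\En_{B_0}(g)$ by \eqref{eq:cs}. Put
$\sigma=s_f/(1-s_f)$. From $X_f<\sigma\le1$ and \eqref{eq:constraint} we get
\[
X_f\,W(V\setminus S_f)\le\sigma\,W(V\setminus S_f)<1-\frac{X_f}\sigma\le1-X_f .
\]
Therefore $\frac{X_f}{1-X_f}\,g_{u_f}^2\le\En_{B_0}(g)$. Since $\sum_fs_f\le1$
and $T\ge4$, the expression \eqref{eq:centre} is at most
$\eta(2-T)\En_{B_0}(g)\le0$. As $\Var_\pi(g)\le\langle g,g\rangle$, the claim is
proved, that is, $\tau\le(1+\sqrt{1+\theta})^2$.

In general, take any $c>c_*$ and divide all resistances by $c$. By
Remark~\ref{rem:net} we obtain $\tau/c\le(1+\sqrt{1+\theta/c})^2$, and
\eqref{eq:main} follows as $c$ decreases to $c_*$.

Finally, \eqref{eq:main} gives $0\le\sqrt\tau-\sqrt{c_*}\le\sqrt{c_*+\theta}$.
Squaring, we find $0\le\tau-\theta\le2\sqrt{\tau c_*}$, which yields
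\eqref{eq:main2}. For a tree all components are single vertices, so $\theta=0$.
\end{proof}

In particular, $\tau\le4c_*+2\theta$, and $\max\{c_*,\theta\}$ determines $\tau$
within the factor $3+2\sqrt2$.

\begin{remark}\label{rem:carleson}
For a rooted tree, the Carleson embedding theorem \cite{aclm,ahmv} can be stated
as follows: if $X_e\le Cs_e$ for all $e$, then $\langle g,g\rangle\le4C\En(g)$
for all $g$ vanishing at the root. The centralities give
$X_e\le c_*s_e/(1-s_e)\le2c_*s_e$, so this theorem leads to $\tau\le8c_*$. The
denominator $1-x$ in $\Phi$ absorbs the factor $1/(1-s_e)$, and the parameter
$\eta$ accounts for the components with cycles.
\end{remark}

\section{Optimality of the bounds}\label{sec:sharp}
Neither inequality in \eqref{eq:main} can be improved, whatever the relative
size of $\theta$ and $c_*$.

\begin{theorem}\label{th:sharp}
For every $t\ge0$ there are two sequences of connected simple unweighted graphs
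with cut-edges, both satisfying $\theta/c_*\to t$, such that
\[
\frac\tau{c_*}\to\bigl(1+\sqrt{1+t}\,\bigr)^2\quad\text{in the first},\qquad
\frac\tau{c_*}\to\max\{1,t\}\quad\text{in the second}.
\]
For $t=0$ the graphs can be taken to be trees.
\end{theorem}

Along the first sequence, the ratio of $(\tau-\theta)^2/(4\tau)$ to $c_*$ tends
to $1$, and $\theta/\tau$ tends to $(\sqrt{1+t}-1)/(\sqrt{1+t}+1)$. This limit
takes every value in $[0,1)$, so the lower bound in \eqref{eq:main2} is sharp
over that whole range.

We first show that it is enough to construct networks.

\begin{lemma}\label{lem:real}
For any network $N$ with a cut-edge, the pair $(\theta/c_*,\tau/c_*)$ is a limit
of the corresponding pairs of connected simple unweighted graphs. If $N$ is a
tree, these graphs can be taken to be trees.
\end{lemma}
\begin{proof}
By continuity and scaling, we may assume that the resistances are integers.
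Replace each edge $e$ by a path of $r_e$ edges of unit resistance, and call the
resulting graph $H$. Give the new vertices mass zero. The formulas for $\tau$,
$\theta$ and $c(e)$ remain meaningful, and they are continuous in the masses at
this point, since every side has positive mass. Minimizing the energy over the
values at the new vertices gives back the energy of $N$. Hence $\tau$ and
$\theta$ are unchanged. By \eqref{eq:add} and \eqref{eq:formula}, each edge of a
subdivided cut-edge has the centrality of the original edge, so $c_*$ is
unchanged too.

Let $G_M$ be the unweighted graph obtained from $H$ by attaching
$\lceil M\pi_v\rceil$ new leaves to each original vertex $v$. Let
$\nu_M=2M+O(1)$ be the sum of its degrees. Every edge of $G_M$ has resistance
$\nu_M$ and every new leaf has mass $1/\nu_M$. Let $N_M$ be the network on $H$,
with unit resistances, in which each vertex carries its mass in $G_M$ plus that
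of its new leaves. These masses tend to those described above as $M\to\infty$.
So $\tau$, $\theta$ and $c_*$ of $N_M$ tend to those of $N$.

We compare $G_M$ with $N_M$. By \eqref{eq:theta},
$\theta(G_M)=\nu_M\theta(N_M)$. In \eqref{eq:add} each new edge contributes
$1/\nu_M$, so all of them together contribute at most $1$. Thus the centrality
in $G_M$ of a cut-edge of $H$ is $\nu_M$ times its centrality in $N_M$, up to
$O(1)$. For a new edge we have $s_1=1/\nu_M$, $W(S_1)=0$ and $W(S_2)=O(\nu_M)$,
so its centrality is $O(1)$. Hence $c_*(G_M)=\nu_Mc_*(N_M)+O(1)$.

Given $g$ on $G_M$, let $\bar g$ agree with $g$ on $H$ and be constant across
the new edges. Split $\En(g)=\En'+\En''$, where $\En'$ comes from the edges of
$H$. Then $\Var_\pi(\bar g)\le\nu_M\tau(N_M)\En'$ and
$\langle g-\bar g,g-\bar g\rangle=\En''$. The triangle and Cauchy--Schwarz
inequalities give $\tau(G_M)\le\nu_M\tau(N_M)+1$. The functions with $g=\bar g$
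give $\tau(G_M)\ge\nu_M\tau(N_M)$. Dividing the three quantities by $\nu_M$ and
letting $M\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
By Lemma~\ref{lem:real} it suffices to find networks.

\emph{The first sequence for $t>0$.} Let $\varepsilon=1/(1+t)$, so that
$t\sum_{j\ge1}\varepsilon^j=1$. Fix integers $K\ge1$ and $b\ge2$, and a small
$\delta>0$. For $k=1,\dots,K$ put
\[
s_k=\frac{\varepsilon^{k-1}}{b^k},\qquad R_k=\frac t{\varepsilon s_k}.
\]
Level $k$ of the network consists of $b^k$ disjoint triangles. Each triangle has
a top vertex, a bottom vertex and a third vertex, and its edges have resistance
$\frac32R_k$. The effective resistance between top and bottom is then $R_k$.
Level $0$ is a single vertex, regarded as a bottom vertex. Each bottom vertex of
level $k-1$ is joined by cut-edges of resistance $\delta$ to the tops of its own
$b$ triangles of level $k$. A top vertex of level $k$ has mass
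$(1-\varepsilon)s_k$, and a bottom vertex of level $K$ has mass
$\varepsilon s_K$. These masses add up to $1$. All other vertices receive mass
$\delta$, and the total is normalized. The quantities computed below are
continuous at $\delta=0$, and we give their values there.

A cut-edge entering level $k$ has mass $s_k$ below it. After collapsing onto a
triangle of level $k$, the bottom vertex has mass $\varepsilon s_k$ and the top
vertex has mass $1-\varepsilon s_k$. The relaxation time of this collapsed
triangle is $R_k\varepsilon s_k(1-\varepsilon s_k)$. Hence $\theta\le t$.

A triangle of level $j$ has $\alpha=R_j(\varepsilon s_j)^2=t\varepsilon s_j$
when rooted at its top, and $\alpha\le R_j$ when rooted at its bottom. Let $S$
be the lower side of a cut-edge entering level $k$. Repeated use of
\eqref{eq:add} gives
\begin{align*}
W(S)&=\sum_{j=k}^Kb^{j-k}\,t\varepsilon s_j\le s_k,\\
W(V\setminus S)&\le\sum_{j=1}^Kb^j\,t\varepsilon s_j+\sum_{j<k}R_j
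\le1+\sum_{j<k}R_j .
\end{align*}
Now $s_k\le1/b$, and $s_kR_j=t\varepsilon^{k-j-1}b^{j-k}\le t/b$ for $j<k$. So
\eqref{eq:formula} yields
\begin{equation}\label{eq:cstar}
c_*\le1+\frac{1+Kt}{b-1}.
\end{equation}

Let $g$ be equal to $\varepsilon^{-(k-1)/2}$ at the tops of level $k$, to
$\varepsilon^{-k/2}$ at the bottoms of level $k$, and to the average of these
two values at the third vertices. Then $g$ is constant across every cut-edge,
and
\[
\En(g)=\frac{K(1-\sqrt\varepsilon)^2}t,\qquad
\langle g,g\rangle=K(1-\varepsilon)+1,\qquad 0\le\langle g,\ones\rangle\le2 .
\]
Therefore
\begin{equation}\label{eq:test}
\frac{\Var_\pi(g)}{\En(g)}\ge\frac{t(1-\varepsilon-3/K)}{(1-\sqrt\varepsilon)^2}
\ \longrightarrow\ \bigl(1+\sqrt{1+t}\,\bigr)^2\qquad(K\to\infty).
\end{equation}
Take $b=K^2$, choose $\delta$ sufficiently small for each $K$, and let
$K\to\infty$. We obtain networks with $\limsup c_*\le1$, $\limsup\theta\le t$
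and $\liminf\tau\ge(1+\sqrt{1+t})^2$. The upper bound in \eqref{eq:main} is
continuous and strictly increasing in $c_*$ and in $\theta$. It therefore forces
$c_*\to1$, $\theta\to t$ and $\tau\to(1+\sqrt{1+t})^2$.

\emph{The first sequence for trees.} In the same construction, with an auxiliary
$t>0$, replace each triangle by a single edge of resistance $R_k$. The network
is now a tree. Estimate \eqref{eq:test} is unchanged, and the bound in
\eqref{eq:cstar} still holds for the old cut-edges. The lower side $S'$ of a new
edge of level $k$ has mass $s'=\varepsilon s_k$, and
\[
W(S')+R_k(s')^2\le s_k=(1+t)s',\qquad W(V\setminus S')\le1+\sum_{j<k}R_j .
\]
Hence $c_*\le1+t+(1+Kt)/(b-1)$, and
$\liminf\tau/c_*\ge(1+\sqrt{1+t})^2/(1+t)$. The last expression tends to $4$ as
$t\to0$, while $\tau/c_*\le4$ by Theorem~\ref{th:main}. A diagonal sequence has
the required limit.

\emph{The second sequence.} For $t=0$, a single edge has $c_*=\tau$. For $t>0$,
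take a triangle with resistances $t/\delta$, and attach to one of its vertices,
$o$, a pendent edge of resistance $1/\delta$. Give $o$ the mass $1-3\delta$ and
each other vertex the mass $\delta$. By \eqref{eq:formula}, $c_*\to1$ as
$\delta\to0$. Bounding variances by second moments about $g_o$ gives
$\theta\le t$ and $\tau\le\max\{1,t\}$. The indicator of the two other vertices
of the triangle gives $\theta\ge t(1-2\delta)$. Since
$\tau\ge\max\{c_*,\theta\}$, the proof is complete.
\end{proof}

\section{Centrality of cut-edges in unweighted graphs}\label{sec:unw}
Let $G$ be simple and unweighted. If the side $S_k$ of a cut-edge $e$ contains
$m_k$ edges, its degrees add up to $\nu_k=2m_k+1$, and $\nu=\nu_1+\nu_2$. With
$w_k=\nu W(S_k)$, equation \eqref{eq:formula} becomes
\begin{equation}\label{eq:unw}
c(e)=\frac1\nu\Bigl(\nu_1\nu_2+\frac{\nu_2}{\nu_1}w_1+\frac{\nu_1}{\nu_2}w_2\Bigr).
\end{equation}
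If $S_k$ induces a tree, Lemma~\ref{lem:add} gives
\begin{equation}\label{eq:wtree}
w_k=\sum_{f\subseteq S_k}(2n_f-1)^2,
\end{equation}
where $n_f$ is the number of vertices that the edge $f$ separates from $e$.
These two equations give the centrality of every edge of every unweighted tree.
We put $F(m)=\sum_{j=1}^m(2j-1)^2=(4m^3-m)/3$.

\begin{theorem}\label{th:ext}
For every cut-edge $e$ of a connected simple unweighted graph,
\[
\frac{\nu_1\nu_2}\nu+\frac12-\frac{\nu_1^2+\nu_2^2}{2\nu\nu_1\nu_2}
\le c(e)\le\frac{\nu_1\nu_2+2}6 .
\]
For all $m_1,m_2\ge0$, the lower bound is attained when $e$ joins the centres of
two stars, and the upper bound is attained when $G$ is a path.
\end{theorem}
\begin{proof}
By definition, $w_k$ is the maximum of
\[
\sum_{\{i,j\}\in E,\ \{i,j\}\subseteq S_k}\bigl(2(y_i+y_j)-(y_i-y_j)^2\bigr)
\]
over the functions $y$ that vanish at the root. If $y=1$ at all other vertices,
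each term is $1$ or $4$. Thus $w_k\ge m_k$.

Next, fix a spanning tree of $S_k$. Detach each remaining edge from one of its
endpoints, and let it end at a new leaf instead. This can only increase the
maximum, since the leaf may be given the value of the old endpoint. The result
is a tree with $m_k$ edges. If they are listed by nonincreasing distance from
the root, the $j$th has $n_f\le j$. So $w_k\le F(m_k)$ by \eqref{eq:wtree}.

By \eqref{eq:wtree}, a star rooted at its centre has $w_k=m_k$, and a path
rooted at an end has $w_k=F(m_k)$. The bounds follow by inserting
$m_k=(\nu_k-1)/2$ and $F(m_k)=\nu_k(\nu_k-1)(\nu_k-2)/6$ in \eqref{eq:unw}.
\end{proof}

The upper bound is the value found for paths in \cite[Theorem 7]{bklm}. The next
formula was obtained for three branches in \cite[Section 6]{bklm}, where the
case of more branches is only outlined.

\begin{corollary}
Let $G$ consist of $h\ge2$ unweighted paths of lengths $p_1,\dots,p_h$ joined at
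a common end vertex, and put $q=p_2+\dots+p_h$. Let $e$ be the $i$th edge of the
first path, counted from the common vertex. Then $\nu_1=2(p_1-i)+1$,
$\nu_2=2(q+i)-1$ and
\[
c(e)=\frac{\nu_1\nu_2+2}6-\frac{4\nu_1}{3\nu\nu_2}\Bigl(q^3-\sum_{j=2}^hp_j^3\Bigr).
\]
\end{corollary}
\begin{proof}
By \eqref{eq:wtree}, $w_1=F(m_1)$ and $w_2=F(m_2)-F(q)+\sum_{j\ge2}F(p_j)$. Now
apply \eqref{eq:unw}.
\end{proof}

In the experiments of \cite{abcmp,bklm}, a cut-edge is more central when its two
sides are closer in size. On general trees this rule can fail by an unbounded
factor. For this reason $c_*$ cannot be replaced in Theorem~\ref{th:main} by the
centrality of the most balanced edge.

\begin{example}
Join a vertex $o$ by an edge $e$ to the centre of a star with $k+1$ vertices,
and by an edge $e'$ to an end of a path with $k$ vertices. Attach $M$ further
leaves to $o$. For large $M$, the edge $e$ splits this tree more evenly than any
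other edge. However, \eqref{eq:unw} and \eqref{eq:wtree} show that, as
$M\to\infty$,
\[
c(e)\to2k+1+\frac k{2k+1},\qquad c(e')\to\frac{k(2k+1)}3 .
\]
\end{example}

\section{Conclusions}\label{sec:conc}
The bound $c(e)\le1/(1-\lambda_{n-1})$ of \cite{bklm} has a converse for the
most central cut-edge. In every connected weighted graph with a cut-edge, the
relaxation time lies between $\max\{c_*,\theta\}$ and
$(\sqrt{c_*}+\sqrt{c_*+\theta})^2$, and both bounds are optimal. A slow random
walk is thus always explained, up to an absolute constant, by one cut-edge or by
one collapsed bridgeless component. On a weighted tree the centralities alone
determine the spectral gap within the sharp factor $4$. For such a tree,
evaluating \eqref{eq:add} once from the leaves to a root and once in the
opposite direction gives all the centralities in $O(n)$ arithmetic operations.

\end{document}
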